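# Monotone Local Load Balancing with Nearly Equal Job Sizes: An Unbounded Latency Gap in the Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Load balancers often judge a backend by the number of jobs it holds. For statistically identical jobs and concave, workload-dependent service rates, this signal suffices: Zhang et al. (2024) show that the Greatest Marginal Service Rate policy (GMSR) attains the centralized fluid optimum on every compatibility graph. We show that no constant-factor version of this guarantee survives unequal job sizes. We study the fluid model with processor-sharing backends and exponential job sizes whose means depend on the frontend and lie in $[1,r]$. For every $r>1$, every monotone local policy has an unbounded worst-case latency ratio. Here a local policy is memoryless, does not know arrival rates, and observes its backends' service rate functions and job counts. For GMSR and $r\le2$, the failure occurs from the empty state, under every tie-breaking rule, on a path with $O(1/(r-1))$ backends, although all equilibria are optimal.

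Two upper bounds complement this result. GMSR's average workload is at most the optimum for $r$ times the traffic, and for $r\le2$ a traffic margin of order $r-1$ is necessary for GMSR to have any finite ratio. If backends report expected remaining work, a variant of GMSR is within a factor $r$ of the optimum with no margin.

## 1 Introduction

Large inference services route requests according to how many requests each eligible backend holds. This count is cheap to collect, and the production balancer of Balseiro et al. (2026) evaluates its routing costs on it. Requests are not interchangeable, however. Frontends serve different users and applications, so their mean job sizes differ.

Zhang et al. (2024) give a strong justification for routing on counts when jobs are identical. In their model, frontends are joined to backends by a bipartite graph, and a backend holding $N_b$ jobs works at a concave rate $\mu_b(N_b)$. GMSR sends each job to a neighbor with the largest derivative $\mu_b'(N_b)$. It uses no memory, coordination or knowledge of demand, yet its fluid trajectories converge to the optimum from every initial state.

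One might expect this result to degrade gradually when mean job sizes range over $[1,r]$. The equilibria of GMSR remain exactly optimal, and a backend's job count determines its expected remaining work within a factor $r$. We prove instead that the worst-case ratio jumps from $1$ at $r=1$ to infinity at every $r>1$, and that no other monotone local rule avoids an infinite ratio.

### 1.1 Contributions

**Main results.** All results concern the fluid model with processor sharing and exponential job sizes.

- *Lower bound.* Take any monotone local policy whose equilibria are within a constant factor of optimal, such as GMSR. For $r\in(1,2]$, it loses an arbitrarily large factor on a path with $O(1/(r-1))$ backends and two mean sizes, starting from empty. This holds even if the benchmark carries $1+\Omega(r-1)$ times the traffic (Theorem 1).
- *Impossibility.* Consequently, no monotone local policy has a finite ratio over all instances and initial states when $r>1$ (Corollary 1).
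- *Upper bounds.* GMSR matches the benchmark that carries $r$ times the traffic, so the order of the margin in Theorem 1 is tight. Routing on remaining work gives ratio at most $r$ (Theorem 2).

The constants in Theorem 1 are very large, and its service rate functions have sharp knees. It limits worst-case guarantees and does not predict typical losses.

**Main challenges and our techniques.** The first challenge is to turn a small size difference into a large effect. Consider a saturated backend whose job count is held fixed by the routing policy. Additional large jobs initially displace small jobs one for one. The backend thus absorbs some of the additional work, and passes on the full increase only after its job mix has changed. A path of such backends forms a *delay line*: congestion signals travel backward almost instantly, while work travels forward slowly. This sustains an oscillation, and each peak spills jobs into a very slow backend.

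The second challenge is to make the construction work for an unknown policy. We show that a monotone policy with good equilibria must behave like a threshold rule when compared against a ladder of reference backends. Two pigeonhole arguments then find a part of the ladder on which the thresholds are as sharp as we need.

### 1.2 Organization of the Paper

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems. Section 5 proves the lower bound from a sequence of lemmas, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Literature Review

**Workload-dependent service rates.** Our model reduces to that of Zhang et al. (2024) when $r=1$. Balseiro et al. (2025) add network latencies, under which GMSR oscillates, and propose a gradient method with memory. Balseiro et al. (2026) prove global guarantees for such methods under delayed feedback. In these fluid models the departure rate is a function of the job count alone. Our lower bound uses no network latency and no stale information.

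**Instability of load balancing.** The closest work is Stolyar and Yudovina (2013). They show that a natural balancing rule on a tree can be locally unstable when service rates depend on both job class and server pool. They also prove local stability when rates depend only on the class, and global stability when they depend only on the pool. The insight that class composition can destabilize count balancing on a tree is theirs. Our rates have product form, with arbitrarily weak dependence on the class. We follow the nonlinear trajectory for all time, prove an unbounded loss, and cover a whole class of policies.

Perry and Whitt (2014) obtain oscillation and congestion collapse for a particular overload control with inefficient sharing on a cyclic graph. Bramson (2011) constructs Join-the-Shortest-Queue (JSQ) networks with far more work in equilibrium than under random assignment. Ao et al. (2026) find limit cycles caused by memory growth inside one inference server. In contrast, Gupta et al. (2007) observe that JSQ with identical processor-sharing servers is nearly insensitive to the size distribution.

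**Tools.** Our oscillation imitates the stable slow oscillation of the delayed relay equation $\dot y(t)=-\operatorname{sign}y(t-1)$ (Fridman et al. 2002). Approximating a delay by exponential stages is the classical linear chain trick (MacDonald 1978). The benchmark with inflated traffic follows Roughgarden and Tardos (2002), and our upper bounds use a drift-plus-penalty argument (Neely 2010).

## 3 Problem Formulation

An instance has a bipartite graph of frontends $\mathcal F$ and backends $\mathcal B$. Frontend $f$ receives jobs at rate $\lambda_f>0$ and routes them to its neighbors $\mathcal B(f)$. Its job sizes are exponential with mean $s_f\in[1,r]$, so it brings work at rate $\rho_f=\lambda_fs_f$. We call $s_f$ the *size* of $f$.

The *workload* $N_b$ is the number of jobs at backend $b$. The backend performs work at rate $\mu_b(N_b)$, shared equally among its jobs. We keep the assumption of Zhang et al. (2024).

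**Assumption 1.** Each $\mu_b$ is differentiable, strictly increasing, strictly concave and bounded on $[0,\infty)$, and $\mu_b(0)=0$.

Let $Z_{f,b}\ge0$ be the mass of jobs from $f$ at $b$, so that $N_b=\sum_fZ_{f,b}$. Let $x_f(t)$ be a probability vector on $\mathcal B(f)$. The fluid dynamics are

$$
\dot Z_{f,b}=\lambda_fx_{f,b}-\frac{Z_{f,b}}{s_f}\,\frac{\mu_b(N_b)}{N_b},\tag{1}
$$

where the last term is zero if $N_b=0$. Jobs therefore leave $b$ at a rate between $\mu_b(N_b)/r$ and $\mu_b(N_b)$. The *remaining work* $W_b=\sum_fs_fZ_{f,b}$ lies in $[N_b,rN_b]$ and satisfies

$$
\dot W_b=\sum_f\rho_fx_{f,b}-\mu_b(N_b).\tag{2}
$$

By Little's law, mean latency is proportional to the *average workload* $\frac1T\int_0^T\sum_bN_b\,dt$, which we study as $T\to\infty$. Our lower bounds hold for its limit inferior and our upper bounds for its limit superior. The benchmark with $\beta$ times the traffic is

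$$
\mathsf{OPT}(\beta)=\min_{N,x}\Big\{\sum_bN_b:\ \beta\sum_f\rho_fx_{f,b}=\mu_b(N_b)\text{ for all }b\Big\}.\tag{3}
$$

It is nondecreasing in $\beta$, and is infinite if the program is infeasible. We consider instances with $\mathsf{OPT}(1)<\infty$.

A centralized router can meet this benchmark from the empty state by using the optimal $x$ at all times. Indeed, if $Z^*$ is the corresponding rest point of (1), the box $0\le Z\le Z^*$ is invariant because $\mu_b(N)/N$ is decreasing.

## 4 Local Policies and Main Results

**Definition 1 (Monotone local policy).** A *local policy* gives each frontend $f$ a nonempty convex set of permitted routing vectors. The set depends only on $s_f$ and the ordered list $(\mu_b,N_b)_{b\in\mathcal B(f)}$, and has a closed graph as a function of the workloads. The policy is *monotone* if, at a frontend with two backends, the largest permitted fraction for either backend is nonincreasing in its own workload and nondecreasing in the other's.

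This class includes routing to the minimizers of any index $I(\mu_b,N_b)$ that is continuous and nondecreasing in $N_b$. Examples are GMSR, JSQ and shortest expected latency. It also includes their logit and power-of-$d$ versions.

A *solution* is an absolutely continuous trajectory satisfying (1) almost everywhere with measurable permitted routing vectors. Solutions exist by the standard theory of differential inclusions (Aubin and Cellina 1984). An *equilibrium* is a constant solution. It is *$\alpha$-optimal* if $\sum_bN_b\le\alpha\,\mathsf{OPT}(1)$.

**Lemma 1.** Let $Y\in\mathbb R_+^{\mathcal B}$, and let each $x_f$ be supported on the maximizers of $\mu_b'(Y_b)$ over $\mathcal B(f)$. For every $\beta\ge1$,

$$
\sum_b\frac{\beta\sum_f\rho_fx_{f,b}-\mu_b(Y_b)}{\mu_b'(Y_b)}\le\mathsf{OPT}(\beta)-\sum_bY_b .
$$

In particular, all equilibria of GMSR are $1$-optimal, whatever the sizes.

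The following theorem therefore applies to GMSR with $\alpha=1$.

**Theorem 1 (Lower bound).** For every $\alpha\ge1$ there is a constant $C$ with the following property. Let $r\in(1,2]$ and $M\ge1$. Take a monotone local policy whose equilibria are $\alpha$-optimal on all instances with sizes in $\{1,r\}$. There is an instance with these sizes, whose graph is a path with at most $C/(r-1)$ backends, on which every solution from the empty state satisfies

$$
\liminf_{T\to\infty}\frac1T\int_0^T\sum_bN_b(t)\,dt\ \ge\ M\cdot\mathsf{OPT}\Big(1+\frac{r-1}{C}\Big).
$$

The right-hand side is finite.

**Corollary 1 (Impossibility).** For every $r>1$, $M\ge1$ and monotone local policy, some instance with sizes in $[1,r]$ has a solution with average workload at least $M\cdot\mathsf{OPT}(1)$.

To see this, we may assume $r\le2$. Either some equilibrium is not $M$-optimal and is itself the required solution, or Theorem 1 applies with $\alpha=M$.

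**Theorem 2 (Upper bounds).** On every instance with sizes in $[1,r]$, the following hold for all initial states and solutions.

(a) GMSR has average workload at most $\mathsf{OPT}(r)$.

(b) Routing to the maximizers of $\mu_b'(W_b/r)$ has average workload at most $r\cdot\mathsf{OPT}(1)$.

For $r\in(1,2]$, the traffic margin that GMSR needs for a finite ratio thus lies between $(r-1)/C$ and $r-1$. The rule in (b) knows $r$, but it too is memoryless and ignorant of arrival rates. It escapes Corollary 1 because it observes $W_b$.

## 5 Lower Bound Analysis

Fix $\alpha$, $r$, $M$ and a policy as in Theorem 1. Put $h=r-1$, let $n$ be the smallest even integer with $n\ge4\cdot10^6\alpha/h$, and set

$$
\eta=\frac{h}{80\,r^{3n}},\qquad K=\frac{100\alpha}{\eta}.
$$

Both $nh$ and $r^{3n}\le e^{3nh}$ are bounded in terms of $\alpha$ alone.

### 5.1 Preliminaries

A *state* is a pair $(\mu,N)$ of a service rate function and a workload. Write $A\to B$ if a frontend with exactly two backends, in states $A$ and $B$, may send a fraction at least $\eta$ to $A$, for some size in $\{1,r\}$ and some order of its list. The arrow points in the direction in which a planner could move that flow. Definition 1 gives three properties.

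- **(R1)** For all $A$ and $B$, possibly equal, $A\to B$ or $B\to A$.
- **(R2)** The relation is preserved under limits of the workloads.
- **(R3)** $A\to B$ is preserved by lowering the workload of $A$ or raising that of $B$.

For each integer *level* $k$, define a reference backend and a reference state by

$$
\ell_k(N)=\frac{4N}{K^k+N},\qquad R_k=(\ell_k,K^k).
$$

Thus $\ell_k(K^k)=2$ and $\ell_k(3K^k)=3$. Higher levels are slower. Good equilibria rule out routing decisions that favor much more expensive backends.

**Lemma 2.** For every level $k$:

(a) There is no walk $(\ell_{k+1},N)\to\cdots\to R_k$ with $0<N\le K^{k+1}$ and with one or two intermediate states, each having service rate at least $1$ and workload at most $K^k$.

(b) If $\mu(N)\ge1$, $N\le K^{k-1}$ and $\mu'(2N)\ge K^{1-k}$, then $R_k\not\to(\mu,N)$.

(c) If $\mu(N)\ge1$, $N\le K^k$ and $\mu'(N/(2\alpha))\le K^{-1-k}$, then $(\mu,N)\not\to R_k$.

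**Definition 2 (Thresholds).** An interval $[a,b]\subseteq[0,K^{k-1}]$ *brackets* level $k$ for $\mu$ if

$$
\mu(a)\ge1,\qquad\mu'(2a)\ge K^{1-k},\qquad\mu'(b/(2\alpha))\le K^{-1-k}.
$$

In that case let $\theta_\mu(k)=\sup\{N:(\mu,N)\to R_k\}$. The state $(\mu,N)$ is *below $k$* if $N\le\theta_\mu(k)$, and *above $k$* if $N\ge\theta_\mu(k)$.

Reference backends follow a separate convention: $(\ell_k,N)$ is below $k$ if $N\le K^k$, and is also above $k$ if $0<N\le K^k$.

**Lemma 3.** If $[a,b]$ brackets level $k$ for $\mu$, then $\theta_\mu(k)\in[a,b]$. If level $k+1$ is also bracketed, then $\theta_\mu(k)<\theta_\mu(k+1)$. If $A$ is above $k+1$, $B$ is below $k$, and at most one of them is a reference backend, then $A\not\to B$.

### 5.2 The Network

The backends are $0,1,\dots,n+2$, and frontend $f_j$ joins backends $j$ and $j+1$. We call backend $0$ the *reservoir*, backends $1,\dots,n$ the *chain*, backend $n+1$ the *tank*, and backend $n+2$ the *sink*.

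Frontend $f_j$ has size $r$ if $j\le n$ is odd, and size $1$ otherwise. The reservoir, tank and sink thus hold only jobs of size $1$. The arrival rates and the chain capacities $c_j=\sup\mu_j$ are

$$
\lambda_j=2r^{3j}\ \ (0\le j\le n),\qquad\lambda_{n+1}=\tfrac1{200},\qquad c_j=2r^{3j-1}\ \ (1\le j\le n).
$$

For $1\le j\le n$ they satisfy

$$
\lambda_j-c_j\ge2h,\qquad c_j/r-\lambda_{j-1}\ge2h,\qquad\eta\lambda_j\le h/40.\tag{4}
$$

Define nominal rightward work flows by $\bar o_0=1$ and $\bar o_j=\bar o_{j-1}+\rho_j-c_j$ for $1\le j\le n$. Since $\rho_{j-1}\le c_j\le\rho_j$, induction gives $1\le\bar o_j\le\rho_j$. The tank has capacity $c_{n+1}=\bar o_n\ge1+2hn\ge2$.

Three parameters remain. Fix an integer $\Delta\ge n+1$ with $K^{\Delta-1}\ge16000M$. A precision $0<\varepsilon\le h/(4n+4)$ and a height $H\ge2$ will be chosen in Section 5.4. In the chain put $m_j=\varepsilon$ for odd $j$ and $m_j=c_j$ for even $j$. Put $m_{n+1}=1$, and write $\theta_j=\theta_{\mu_j}$.

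**Lemma 4 (Calibration).** There are functions $\mu_1,\dots,\mu_{n+1}$ satisfying Assumption 1 with these capacities, and levels $i<k-\Delta<k+\Delta<i'$, with the following properties. All levels in $[i-n,i'+n]$ are bracketed for the chain, all levels in $[i,i']$ are bracketed for the tank, and:

- **(C1)** $\mu_j(m_j)\ge c_j-\varepsilon$ for $1\le j\le n+1$, and $\sum_jm_j\le K^k$.
- **(C2)** For $j\le n$, the interval $I_j=[\theta_j(i-n),\theta_j(i'+n)]$ lies in $[m_j,6\alpha m_j]$ and has length at most $\varepsilon$.
- **(C3)** $\theta_{n+1}(i)\le6\alpha$ and $\theta_{n+1}(i')\ge7\alpha H$.
- **(C4)** The interval $[\theta_{n+1}(k-\Delta),\theta_{n+1}(k+\Delta)]$ lies in $[H,6\alpha H]$ and has length at most $\varepsilon$.

From now on $k$ is this level. Complete the instance with $\mu_0=\ell_k$ and $\mu_{n+2}=\ell_{k+\Delta-1}$. A planner can leave the sink unused and push all excess traffic to the reservoir.

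**Lemma 5.** For $\sigma=1/(4n\lambda_n)$, we have $\mathsf{OPT}(1+\sigma)\le4K^k$.

### 5.3 Analysis of the Dynamics

Fix a solution from the empty state. The reservoir and the sink receive work at rate at most $2$. They therefore stay below levels $k$ and $k+\Delta-1$, respectively.

For $0\le j\le n$, let $u_j=\rho_jx_{f_j,j+1}-\bar o_j$ be the deviation of the rightward work flow from its nominal value. Note that $|u_0|\le1$. By (2),

$$
\dot W_j=u_{j-1}-u_j+\big(c_j-\mu_j(N_j)\big)\qquad(1\le j\le n),\tag{5}
$$

$$
\dot N_{n+1}=u_n+\lambda_{n+1}x_{f_{n+1},n+1}+\big(c_{n+1}-\mu_{n+1}(N_{n+1})\big).\tag{6}
$$

By (4), frontend $f_j$ can fill or drain backend $j$ whatever its job mix. Each chain backend therefore follows its right neighbor, losing one level per step. Let $d_j=n+1-j$ be the distance to the tank.

**Lemma 6 (Following).** Let $l\in[i,i']$ be a level and let $g\ge0$. In each statement, $j$ ranges over the whole chain.

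(a) Suppose $N_{n+1}\le\theta_{n+1}(l)$ on $[s,t]$. If the inequalities $N_j\le\theta_j(l+d_j)$ hold at time $s$, they hold on $[s,t]$. If they are violated by at most $g$ on $[s,t]$, they hold on $[s+ng/h,t]$.

(b) Suppose $N_{n+1}\ge\theta_{n+1}(l)$ on $[s,t]$. The same statements hold for the inequalities $N_j\ge\theta_j(l-d_j)$.

The next lemma is where unequal sizes matter. Let $\bar N_j$ be the left endpoint of $I_j$. For even $j$ put $\tau_j=r\bar N_j/c_j\in[1,12\alpha]$, and define

$$
\gamma=\frac hr,\qquad\tau=\gamma\sum_{j\text{ even}}\tau_j\in[10^6\alpha,\ 6\alpha n].
$$

**Lemma 7 (Delay line).** There are $\varepsilon_0>0$ and $T_1\ge6\alpha n$, depending only on $\alpha$ and $r$, with the following property. Suppose $\varepsilon\le\varepsilon_0$, $t\ge T_1$, and $N_j\in I_j$ for all $j\le n$ throughout $[t-T_1,t+3\tau]$. Then

$$
\Big|\int_t^v\big(u_n(w)-u_0(w-\tau)\big)\,dw\Big|\le\frac{\tau}{50}\qquad\text{for all }v\in[t,t+3\tau].
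$$

Finally, one half-period of an approximate delayed relay recreates its own starting conditions with the signs reversed.

**Lemma 8 (Half-period).** Let $\delta=1/20$. Let $y$ be continuous on $[0,3]$ and $u:[-1,3]\to[-1,1]$ measurable. Suppose that:

1. $y(0)=-\delta$, and $u\ge1-\delta$ almost everywhere on $[-1,0]$.
2. $|y(t)-y(0)-\int_0^tu(v-1)\,dv|\le\delta$ for all $t\in[0,3]$.
3. For almost every $t\in[\delta,3]$, if $y\ge\delta$ on $[t-\delta,t]$, then $u(t)\le-1+\delta$.

Then there is $t^*\in[1.8,3]$ such that $y\ge\delta$ on $[0.2,t^*]$, $y(t^*)=\delta$, and $u\le-1+\delta$ almost everywhere on $[t^*-1,t^*]$.

### 5.4 Putting Things Together

We now prove Theorem 1. Choose, in this order,

$$
\varepsilon=\min\Big\{\varepsilon_0,\frac h{4n+4}\Big\},\qquad T_2=\frac{6\alpha n\max_jm_j}{h},\qquad H=6\alpha+(\lambda_n+1)(T_2+4T_1).
$$

Write $\theta=\theta_{n+1}(k)$, and note that $\varepsilon\le n\varepsilon/h\le\delta\tau$. By (C4), the tank is above $k+\Delta$ when $N_{n+1}\ge\theta+\delta\tau$. It is below $k-\Delta$ when $N_{n+1}\le\theta-\delta\tau$.

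**The relay.** If backend $1$ is above $k+1$, Lemma 3 gives $u_0\le-1+2\eta\le-1+\delta$. If it is below $k-1$ and $N_0>0$, the same lemma gives $u_0\ge1-\delta$. On the set where $N_0=0$ we have $\dot N_0=0$, and hence $u_0=1$, almost everywhere.

Now apply Lemma 6 with $l=k\pm\Delta$ and $g=\varepsilon$, recalling that $\Delta\ge n+1$. For almost every $t$ such that $N_j\in I_j$ for all $j\le n$ on $[t-\delta\tau,t]$,

$$
\pm(N_{n+1}-\theta)\ge\delta\tau\ \text{ on }[t-\delta\tau,t]\quad\Longrightarrow\quad\pm u_0(t)\le-1+\delta.\tag{7}
$$

**Start-up.** Let $t_0$ be the first time that $N_{n+1}=\theta-\delta\tau$. Until then, Lemma 6(a) from the empty state gives $N_j\le\theta_j(k-\Delta+d_j)$. Backend $1$ is thus below $k-1$, and $u_0\ge1-\delta$ almost everywhere. Summing (5) and (6) shows that the work in the chain and the tank grows at rate at least $1-\delta$. This work is bounded before $t_0$, so $t_0<\infty$.

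We have $|\dot N_{n+1}|\le\lambda_n+1$, $\theta\in[H,6\alpha H]$ and $\tau\le T_1$. The choice of $H$ therefore ensures that

$$
N_{n+1}\in[6\alpha,7\alpha H]\ \text{ within time }T_2+3T_1\text{ of any instant at which }|N_{n+1}-\theta|=\delta\tau.\tag{8}
$$

In particular, $t_0>T_2+3T_1$.

**Oscillation.** We construct times $t_0<t_1<\cdots$, with gaps in $[1.8\tau,3\tau]$, such that condition 1 of Lemma 8 holds for

$$
y(v)=(-1)^a\,\frac{N_{n+1}(t_a+\tau v)-\theta}{\tau},\qquad u(v)=(-1)^au_0(t_a+\tau v).
$$

The start-up gives this for $a=0$. Suppose $t_0,\dots,t_a$ have been constructed.

By (8) and (C3), the tank is below $i'$ on $[0,t_a+3\tau]$ and above $i$ on $[t_0-T_1-T_2,t_a+3\tau]$. Apply Lemma 6(a) with $l=i'$ from the empty state, and Lemma 6(b) with $l=i$ and $g=6\alpha\max_jm_j$. They give $N_j\in I_j$ for all $j\le n$ on $[t_0-T_1,t_a+3\tau]$.

Condition 3 now follows from (7). By Lemma 7, (6) and (C1), the error in condition 2 is at most $1/50+3(1/200+\varepsilon)\le\delta$. Lemma 8 then supplies $t_{a+1}=t_a+\tau t^*$.

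**Cost.** For even $a$, the tank is above $k+\Delta$ for a time at least $1.6\tau$ within $[t_a,t_{a+2}]$, an interval of length at most $6\tau$. The sink is always below $k+\Delta-1$. By Lemma 3, its long-run average inflow is at least

$$
\frac{1.6}{6}\cdot\frac{1-\eta}{200}\ge10^{-3}.
$$

Its workload is bounded, so the same bound holds for its average service rate. Since $\ell_{k+\Delta-1}(N)\le4N/K^{k+\Delta-1}$, its average workload is at least

$$
\frac{K^{k+\Delta-1}}{4000}\ge4MK^k\ge M\cdot\mathsf{OPT}(1+\sigma),
$$

where the last step is Lemma 5. Finally, $nh$ and $\lambda_n$ are bounded in terms of $\alpha$. Hence $n+3\le C/h$ and $\sigma\ge h/C$ for some $C=C(\alpha)$. ∎

## 6 Conclusions

Job counts support optimal local routing when all frontends have the same mean job size. In the processor-sharing fluid model, any spread in the means leaves every monotone local policy with an unbounded worst-case ratio. For GMSR, a traffic margin proportional to the spread restores a guarantee, as does reporting remaining work.

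Three questions remain. Our results concern fluid trajectories and do not determine the stationary cost of a stochastic system at a fixed scale. They do not cover policies that are nonmonotone, keep memory, or know their own arrival rates. The exact traffic margin that GMSR needs is also open.

## References

Ao R, Dong J, Luo G, Simchi-Levi D (2026) Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.

Aubin JP, Cellina A (1984) *Differential Inclusions*. Springer.

Balseiro SR, Mirrokni VS, Wydrowski B (2025) Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693.

Balseiro SR, Wydrowski B, et al. (2026) DLB: Distributed load balancing at scale for generative AI inference. arXiv:2609.21079.

Bramson M (2011) Stability of join the shortest queue networks. *Annals of Applied Probability* 21(4).

Fridman L, Fridman E, Shustin E (2002) Steady modes and sliding modes in relay control systems with delay. *Sliding Mode Control in Engineering*, 263–293.

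Gupta V, Harchol-Balter M, Sigman K, Whitt W (2007) Analysis of join-the-shortest-queue routing for web server farms. *Performance Evaluation* 64.

MacDonald N (1978) *Time Lags in Biological Models*. Springer.

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Perry O, Whitt W (2014) A switching fluid limit of a stochastic network under a state-space-collapse inducing control with chattering. arXiv:1407.7053.

Roughgarden T, Tardos É (2002) How bad is selfish routing? *Journal of the ACM* 49(2).

Stolyar AL, Yudovina E (2013) Systems with large flexible server pools: Instability of "natural" load balancing. *Annals of Applied Probability* 23(5):2099–2138.

Zhang W, Balseiro SR, Kleinberg R, Mirrokni V, Sivan B, Wydrowski B (2024) Distributed load balancing with workload-dependent service rates. arXiv:2411.17103.

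## Appendix A: Upper Bounds

### A.1 Proof of Lemma 1

We may assume $\mathsf{OPT}(\beta)<\infty$. Let $(N^*,x^*)$ solve (3). Each $x_f$ minimizes $\sum_bx_{f,b}/\mu_b'(Y_b)$, so replacing $x$ by $x^*$ can only increase the left-hand side. By concavity, the result is

$$
\sum_b\frac{\mu_b(N_b^*)-\mu_b(Y_b)}{\mu_b'(Y_b)}\le\sum_b(N_b^*-Y_b).
$$

At an equilibrium of GMSR, take $Y=N$ and $\beta=1$. The left-hand side of the lemma then vanishes by (2). ∎

### A.2 Proof of Theorem 2

In (a), take $Y_b=N_b$ and $\beta=r$. In (b), take $Y_b=W_b/r$ and $\beta=1$. In both cases,

$$
r\dot Y_b\le\beta\sum_f\rho_fx_{f,b}-\mu_b(Y_b).
$$

In (a) this holds because $\lambda_f\le\rho_f$ and jobs leave at rate at least $\mu_b(N_b)/r$. In (b) it follows from (2) and $Y_b\le N_b$.

Let $\Phi=\sum_b\int_0^{Y_b}dv/\mu_b'(v)\ge0$. Lemma 1 gives $r\dot\Phi\le\mathsf{OPT}(\beta)-\sum_bY_b$ almost everywhere. Hence

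$$
\frac1T\int_0^T\sum_bY_b\,dt\le\mathsf{OPT}(\beta)+\frac{r\Phi(0)}{T}.
$$

This proves (a). Part (b) follows since $N_b\le rY_b$. ∎

## Appendix B: Thresholds and the Network

### B.1 Proof of Lemma 2

Write $q=K^k$. In each case we assume the excluded relation and build an equilibrium that is not $\alpha$-optimal.

An arc $A\to B$ is realized by a frontend that sends a permitted fraction at least $\eta$ to $A$. The policy ignores arrival rates, so we may choose this frontend's rate freely. Sending work at rate $w$ to $A$ requires a total work rate at most $w/\eta$.

Suppose no backend then receives more work than its service rate. We make up each shortfall with a frontend of size $1$ attached to that backend alone. Setting $Z_{f,b}=\rho_fx_{f,b}N_b/\mu_b(N_b)$ gives an equilibrium with the prescribed workloads.

**(a)** Let $y=\ell_{k+1}(N)\in(0,2]$. Take $p_0=\lfloor2/y\rfloor$ copies of the first state, so that $Y=p_0y\in(1,2]$. Their total workload is at least $YKq/4>Kq/4$. Take $p=\lceil4/\eta\rceil\le5/\eta$ disjoint copies of the rest of the walk.

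Join every copy of the first state to every copy of the second by a frontend that sends work $y/p$ to the former. Realize every other arc by a frontend that sends work $Y/p$ to its tail. Each copy of the first state receives exactly $y$. Every other backend receives at most $2Y/(p\eta)\le1$, so we obtain an equilibrium.

Now move all these flows from tails to heads. This empties the copies of the first state and leaves the intermediate loads unchanged. The load of each $R_k$ rises by $Y/p\le1$. Therefore $\alpha\,\mathsf{OPT}(1)\le\alpha p(2q+3q)\le Kq/4$, a contradiction.

**(b)** Take one $R_k$ and $p=\lfloor q/(2\alpha N)\rfloor$ copies of $(\mu,N)$. Then $p\ge q/(4\alpha N)\ge25/\eta$. Join each copy to $R_k$ by a frontend that sends work $2/p$ to $R_k$. Each copy receives at most $2/(p\eta)\le1$, so we obtain an equilibrium with total workload above $q$.

Move all of the work of $R_k$ to the copies. Their workloads stay at most $2N$, because

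$$
\mu(2N)-\mu(N)\ge KN/q\ge8\alpha N/q\ge2/p.
$$

Thus $\alpha\,\mathsf{OPT}(1)\le2\alpha pN\le q$, a contradiction.

**(c)** Take one $R_k$ and $p=\lceil6\alpha q/N\rceil\le7\alpha q/N$ copies of $(\mu,N)$. Join each copy to $R_k$ by a frontend of work rate $1/p$ that sends at least $\eta/p$ to the copy. This gives an equilibrium with total workload above $pN$. Since

$$
\mu(N)-\mu(N/(2\alpha))\le N/(Kq)\le\eta/p,
$$

we can lower each copy to workload $N/(2\alpha)$ while adding at most $1$ to the load of $R_k$. Thus $\alpha\,\mathsf{OPT}(1)\le pN/2+3\alpha q\le pN$, a contradiction. ∎

### B.2 Proof of Lemma 3

Lemma 2(b) and (R1) give $(\mu,a)\to R_k$. Lemma 2(c) and (R3) give $(\mu,N)\not\to R_k$ for $N\ge b$. Hence $\theta_\mu(k)\in[a,b]$. By (R1) and (R2),

$$
R_k\to(\mu,\theta_\mu(k))\to R_k.
$$

Suppose that $A\to B$, with $A$ above $k+1$ and $B$ below $k$. We modify this arc using (R3).

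- If $A$ is not a reference backend, lower its workload to its threshold at level $k+1$ and prepend $R_{k+1}$.
- If $B$ is not a reference backend, raise its workload to its threshold at level $k$ and append $R_k$. Otherwise raise $B$ to $R_k$.

The resulting walk has one or two intermediate states. By Definition 2, each has service rate at least $1$ and workload at most $K^k$. This contradicts Lemma 2(a).

Finally, if $\theta_\mu(k+1)\le\theta_\mu(k)$, some state $A$ is both above $k+1$ and below $k$. Then $A\not\to A$, contradicting (R1). ∎

### B.3 Proof of Lemma 4

We use the following interpolation. Suppose we prescribe strictly decreasing positive values of $\mu_j'$ at finitely many points beyond $m_j$, with the largest value times the largest point below $\varepsilon/2$. Extend them to a continuous, positive, strictly decreasing function on $[m_j,\infty)$ with integral below $\varepsilon$ and with $m_j\mu_j'(m_j)<\varepsilon$. Extend it linearly to $[0,m_j]$ so that the total integral is $c_j$. The slope is negative because $c_j-\varepsilon>\varepsilon$. The resulting $\mu_j$ satisfies Assumption 1 and $\mu_j(m_j)\ge c_j-\varepsilon\ge1$.

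Choose $k_0$ such that $K^{k_0-1}>42\alpha^2(H+\sum_jm_j)/\varepsilon$. This makes all the interpolations below possible, places all the brackets in $[0,K^{k_0-1}]$, and gives (C1). Set

$$
P=6+2\Delta\Big\lceil\frac{6\alpha H}{\varepsilon}\Big\rceil,\qquad k_1=k_0+(P+2n)\Big\lceil\frac{6\alpha\sum_jm_j}{\varepsilon}\Big\rceil.
$$

**The chain.** Prescribe $\mu_j'(2m_j)=K^{1-k_0}$ and $\mu_j'(3m_j)=K^{-1-k_1}$. Then $[m_j,6\alpha m_j]$ brackets every level in $[k_0,k_1]$. By Lemma 3, $\sum_{j\le n}\theta_j(l)$ is increasing in $l$ and lies in $[0,6\alpha\sum_jm_j]$. It therefore increases by at most $\varepsilon$ over some interval of levels of length $P+2n$. Call that interval $[i-n,i'+n]$, so that $i'=i+P$. This proves (C2).

**The tank.** Prescribe the following derivatives.

| $N$ | $2$ | $3$ | $2H$ | $3H$ | $14\alpha H$ | $21\alpha H$ |
|---|---|---|---|---|---|---|
| $\mu_{n+1}'(N)$ | $K^{1-i}$ | $K^{-1-i}$ | $K^{-2-i}$ | $K^{2-i'}$ | $K^{1-i'}$ | $K^{-1-i'}$ |

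The interval $[1,42\alpha^2H]$ brackets all levels in $[i,i']$. Level $i$ is also bracketed by $[1,6\alpha]$, and level $i'$ by $[7\alpha H,42\alpha^2H]$. This proves (C3).

The interval $[H,6\alpha H]$ brackets all levels in $[i+3,i'-3]$. By the choice of $P$, the threshold $\theta_{n+1}$ increases by at most $\varepsilon$ over some subinterval $[k-\Delta,k+\Delta]$ of these levels. This proves (C4). ∎

### B.4 Proof of Lemma 5

Send all of $f_{n+1}$ to the tank. For $0\le j\le n$, let $f_j$ send work to its right at rate

$$
\bar o_j-\Big[(1+\sigma)\lambda_{n+1}+(n+1-j)\varepsilon+\sigma\sum_{l=j+1}^n\rho_l\Big],
$$

and the remainder to its left. The bracketed term is at most $1/100+1/4+1/2<1$. Since $1\le\bar o_j\le\rho_j$, this routing is feasible.

Each backend $j\in\{1,\dots,n+1\}$ receives exactly $c_j-\varepsilon$, so it needs workload at most $m_j$. The reservoir receives at most $2(1+\sigma)\le3$, and the sink receives nothing. By (C1), the total workload is at most $3K^k+\sum_jm_j\le4K^k$. ∎

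## Appendix C: Dynamics

### C.1 Proof of Lemma 6

Suppose backend $j+1$ is below a level $l'$ and backend $j$ is above $l'+1$. By Lemma 3, $f_j$ sends a fraction less than $\eta$ to $j$. Also $N_j\ge m_j$. Hence (4) and (C1) give

$$
\dot N_j\le\lambda_{j-1}+\eta\lambda_j-(c_j-\varepsilon)/r\le-h.
$$

Suppose instead that $j+1$ is above $l'$ and $j$ is below $l'-1$. Then

$$
\dot N_j\ge(1-\eta)\lambda_j-c_j\ge h.
$$

Thus, while backend $j+1$ satisfies its inequality in (a) or (b), backend $j$ cannot begin to violate its own. Any existing violation shrinks at rate at least $h$. Both parts follow by induction from $j=n$ down to $j=1$. ∎

### C.2 Proof of Lemma 7

Put $t'=t-T_1$ and $t''=t+3\tau$. Constants in $O(\cdot)$ depend only on $\alpha$ and $r$. Extend each $u_j$ by zero to negative times. Call a function $g$ on $(-\infty,t'']$ *negligible* if

$$
\Big|\int_s^vg\Big|=O\big(\varepsilon+e^{-(s-t')/(24\alpha)}\big)\qquad\text{whenever }s\le v\le\min\{s+1,t''\}.
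$$

If $g=O(1)$, this is automatic for $s\le t'$, so only the interval $[t',t'']$ needs checking. On that interval, $0\le c_j-\mu_j(N_j)\le\varepsilon$.

Let $D_1,\dots,D_n$ be independent random variables. For odd $j$, let $D_j=0$. For even $j$, let $D_j$ be exponential with mean $\tau_j$ with probability $\gamma$, and zero otherwise. We claim that

$$
g_j(w)=u_j(w)-\mathbb E\,u_{j-1}(w-D_j)
$$

is negligible for every $j$. Note that $g_j=O(1)$.

**Odd $j$.** By (5), $g_j=-\dot W_j+O(\varepsilon)$. By (C2), $0\le W_j\le12\alpha\varepsilon$. The claim follows.

**Even $j$.** Jobs from the left have size $r$ and jobs from the right have size $1$. Let $A=Z_{f_{j-1},j}=O(1)$, so that $W_j=N_j+hA$. On $[t',t'']$,

$$
\mu_j(N_j)/N_j=c_j/\bar N_j+O(\varepsilon)=r/\tau_j+O(\varepsilon).
$$

Put $z=rA/\tau_j-\bar o_{j-1}$. Equation (1) becomes

$$
\tau_j\dot z=r\dot A=u_{j-1}-z+O(\varepsilon).
$$

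The function $\tilde z(w)=\int_0^\infty u_{j-1}(w-v)\,e^{-v/\tau_j}\,dv/\tau_j$ solves the same equation without the error term. Both $z$ and $\tilde z$ are $O(1)$ at time $t'$, so

$$
z(w)-\tilde z(w)=O\big(\varepsilon+e^{-(w-t')/\tau_j}\big).
$$

Substituting $h\dot A=\gamma(u_{j-1}-z)+O(\varepsilon)$ into (5) gives

$$
u_j=(1-\gamma)u_{j-1}+\gamma z-\dot N_j+O(\varepsilon).
$$

Therefore $g_j=\gamma(z-\tilde z)-\dot N_j+O(\varepsilon)$. This is negligible, because $\tau_j\le12\alpha$ and $N_j$ stays in an interval of length at most $\varepsilon$.

**Composition.** Let $D=D_1+\dots+D_n$. Telescoping gives

$$
u_n(w)-\mathbb E\,u_0(w-D)=\sum_{j=1}^n\mathbb E\,g_j(w-D_{j+1}-\dots-D_n).
$$

Each term is negligible, since the $D_l$ are independent and nonnegative with $\mathbb E\,e^{D_l/(24\alpha)}\le2$. The integral of the left-hand side over $[t,v]$ is thus $O(\varepsilon+e^{-T_1/(24\alpha)})$. Choose $\varepsilon_0$ and $T_1$ to make it at most $1\le\tau/100$.

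It remains to replace $D$ by its mean $\tau$. We have $\operatorname{Var}D\le\sum_{j\text{ even}}2\gamma\tau_j^2\le24\alpha\tau$. Since $|u_0|\le1$ and $\tau\ge10^6\alpha$,

$$
\Big|\int_t^v\big(\mathbb E\,u_0(w-D)-u_0(w-\tau)\big)\,dw\Big|\le2\,\mathbb E|D-\tau|\le10\sqrt{\alpha\tau}\le\frac{\tau}{100}.
$$

Adding the two bounds proves the lemma. ∎

### C.3 Proof of Lemma 8

Conditions 1 and 2, together with $u\ge-1$, give $y(t)\ge\min\{t,2-t\}-3\delta$. Hence $y\ge\delta$ on $[0.2,1.8]$.

Let $t^*$ be the largest $t\le3$ such that $y\ge\delta$ on $[0.2,t]$. By condition 3, $u\le-1+\delta$ almost everywhere on $[0.25,t^*]$. This interval contains $[t^*-1,t^*]$.

If $t^*=3$, condition 2 gives $y(3)\le1.25-0.95\cdot1.75<0$, a contradiction. So $t^*<3$, and continuity gives $y(t^*)=\delta$. ∎
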